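# When does censoring only shift the trimmed regression?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the trimmed local linear estimator computed from the uncensored observations alone, in the model $Y=r(X)+\varepsilon$ with independent errors and independent, unbounded right censoring. We determine the censoring laws under which its estimating equation is solved by $r(x)+c$, for one constant $c$ and all large values of $r(x)$. For any error density, their survival functions are exponentials multiplied by a factor with a constant weighted moving average. A Laplace transform criterion tells exactly when this factor must be constant. It must be constant for exponential errors. For normal errors it need not be, and the censoring hazard can oscillate forever. For errors with an analytic log-density of negative second derivative, a fixed exponential rate and a small trimming threshold, the factor must be constant if and only if the third derivative of the log-density is negative at the tilted mode.

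## 1. Introduction

The paper [1] combines the functional local linear method of [3] with the trimmed score $\psi(u)=u\mathbb 1_{|u|\le q}$ and a right-censored response. Its regression function is defined as a solution in $t$ of

$$\mathbb E\Big[\frac{\delta\,\psi(T-t)}{G(t)}\,\Big|\,X=x\Big]=0,\tag{1.1}$$

where $G$ is the survival function of the censoring variable. Since $G$ is evaluated at $t$, it factors out. As written, (1.1) therefore defines the trimmed regression of the complete cases. With $G(T)$ in place of $G(t)$ one would obtain the usual inverse probability weighting, which we do not study.

Discarding censored observations biases a regression, and selection on the response typically flattens it [7]. A constant bias, however, leaves every contrast $r(x)-r(x')$ intact. We ask: *for which censoring laws does (1.1) return the true regression up to a constant?*

The exponential law is one answer. This is the invariance behind regression under size-biased sampling [5, 10]. Two lines of work bear on the converse. The theorem of Lau and Rao [9] characterizes exponentials by a convolution equation on a half-line, but one of the two signed parts of its kernel is a point mass. Here both parts are spread out, and the conclusion can fail.

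Closer to our problem, Barnes, Dytso, Liu and Poor [2] ask which priors make a Bayes estimator linear under Gaussian noise and $L^p$ loss. Only Gaussian priors do so for $1\le p\le2$, while cosine modulations appear for $p>2$. Our $G$ plays the role of their prior, and our periodic example uses their mechanism. We allow arbitrary noise and a redescending score, and we work on a half-line, where complex frequencies matter. To our knowledge the resulting characterization, and its dependence on the skewness of the errors, are new.

Section 2 presents the estimator and Section 3 the results. Examples are given in Section 4, proofs in Section 5, and a conclusion in Section 6.

## 2. The complete-case trimmed local linear estimator

Let $X$ take values in a semi-metric space $(\mathcal F,d)$, and let $Y=r(X)+\varepsilon$, where $\varepsilon$ is independent of $X$ and has density $f$. The finite censoring variable $C$ is independent of $(X,Y)$, and $G(y)=\mathbb P(C>y)$ is positive for every $y$. We observe $n$ independent copies of $(X,T,\delta)$, where $T=\min(Y,C)$ and $\delta=\mathbb 1_{Y\le C}$.

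Fix $q>0$ and put $w(u)=(q^2-u^2)_+$. As in [1], let $K_i=K(h^{-1}\Delta(x,X_i))$ and $\beta_i=\beta(X_i,x)$, with $|\Delta|=d$. Minimizing the trimmed loss amounts to choosing

$$(\hat a,\hat b)\in\arg\max_{(a,b)\in\mathbb R^2}\sum_{i=1}^n\delta_iK_i\,w(T_i-a-b\beta_i),\qquad \hat\theta_x=\hat a .$$

Writing $r$ for a value of the regression, the population criterion and score are

$$M(t,r)=\int w(y-t)f(y-r)G(y)\,dy,\qquad S(t,r)=\int\psi(y-t)f(y-r)G(y)\,dy .$$

We have $\partial_tM=2S$, and (1.1) reads $S(t,r(x))=0$. Let $\Theta(r)$ denote a maximizer of $M(\cdot,r)$.

**Definition 2.1.** The law $G$ is *neutral with shift $c$* if $\mathbb P(|\varepsilon-c|<q)>0$ and $S(r+c,r)=0$ for all large $r$. The second condition means that, for some $t_0$,

$$\int_{-q}^q u\,f(c+u)\,G(t+u)\,du=0\qquad(t\ge t_0).\tag{2.1}$$

Put $g(v)=e^{-\lambda v}f(v)$. We call $(c,\lambda)$ a *balanced pair* if $\lambda>0$, $\mathbb P(|\varepsilon-c|<q)>0$ and

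$$\int_{-q}^q u\,g(c+u)\,du=0.\tag{2.2}$$

The exponential law of rate $\lambda$ is then neutral with shift $c$. We call the pair *rigid* if every neutral law with shift $c$ is a multiple of $e^{-\lambda y}$ for large $y$.

For a balanced pair define

$$\kappa(u)=-\mathbb 1_{|u|\le q}\int_{-q}^u v\,g(c+v)\,dv,\qquad L(z)=\int_{-q}^q u\,g(c+u)e^{-zu}\,du .$$

The function $\kappa$ is absolutely continuous, positive on an interval $(u_-,u_+)\subset(-q,q)$, and zero elsewhere. Integration by parts gives

$$L(z)=-z\,\Phi(z),\qquad \Phi(z)=\int\kappa(u)e^{-zu}\,du .$$

Let $Z$ be the set of complex zeros of $\Phi$. These are the nonzero zeros of $L$, and none of them is real.

## 3. Assumptions and main results

Throughout, $C_1,C_2$ denote generic positive constants. Each hypothesis below is used only where it is cited.

**(H1)** The operator $r$ is continuous at $x$, $h\to0$, and $n\phi_x(h)/\log n\to\infty$, where $\phi_x(h)=\mathbb P(d(x,X)\le h)$.

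**(H2)** The kernel $K$ is bounded, nonnegative and supported in $[-1,1]$, with $\mathbb EK_1\ge C_1\phi_x(h)$. Under the probability $d\mathbb P_K=K_1\,d\mathbb P/\mathbb EK_1$, we have $|\beta_1/h|\le C_2$ and $\operatorname{Var}(\beta_1/h)\ge C_1$.

**(H3)** The density $f$ is positive on $\mathbb R$, and $\ell=\log f$ is of class $\mathcal C^3$ with $\ell''<0$.

Under (H3), let $\lambda_*=\ell'(-\infty)\in(0,\infty]$. For $0<\lambda<\lambda_*$, the *tilted mode* $m$ is defined by $\ell'(m)=\lambda$. The mean of the density proportional to $g(c+u)$ on $[-q,q]$ is strictly decreasing in $c$, by monotone likelihood ratio. It is positive at $c=m-q$ and negative at $c=m+q$. So there is exactly one balanced $c=c(\lambda,q)$, and $|c-m|<q$. For $\lambda\ge\lambda_*$, $g$ is strictly decreasing and there is none.

We first connect neutrality with the estimator.

**Proposition 3.1.**

(i) *Under (H1) and (H2), if $M(\cdot,r(x))$ has a unique maximizer, then $\hat\theta_x\to\Theta(r(x))$ almost completely.*

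(ii) *Under (H3), $G$ is neutral with shift $c$ if and only if $r+c$ is the unique maximizer of $M(\cdot,r)$ for all large $r$.*

Part (i) is standard. We include its proof because Lemma 5.1 of [1] has a monotonicity hypothesis that a redescending score does not supply.

**Theorem 3.2.** *Let $f$ be any density.*

(i) *Equation (2.1) holds, with $\mathbb P(|\varepsilon-c|<q)>0$, if and only if there are a balanced pair $(c,\lambda)$ and a constant $A>0$ such that $H(y)=e^{\lambda y}G(y)$ satisfies*

$$\int\kappa(u)H(t+u)\,du=A\int\kappa(u)\,du\qquad(t\ge t_0).\tag{3.1}$$

*The rate $\lambda$ is determined by $c$, and $e^{-2\lambda q}\le H/A\le e^{2\lambda q}$ on $[t_0+q,\infty)$.*

(ii) *A balanced pair is rigid if and only if $Z$ does not meet $\{\operatorname{Re}z\ge0\}$. In that case (2.1) forces $G(y)=Ae^{-\lambda y}$ for all $y\ge t_0+u_-$. Otherwise, each $z\in Z$ with $\operatorname{Re}z\ge0$ gives the neutral laws on $[0,\infty)$*

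$$G(y)=e^{-\lambda y}\,\frac{1+\eta\operatorname{Re}e^{-zy}}{1+\eta},\qquad 0<\eta\le\frac{\lambda}{|\lambda+z|}.\tag{3.2}$$

(iii) *For a balanced pair, $H(y)$ converges as $y\to\infty$ for every neutral law with shift $c$ if and only if $Z$ does not meet the imaginary axis.*

(iv) *A neutral law whose hazard is eventually monotone is eventually exponential.*

In the language of [8], identity (3.1) is a weighted tiling by translates of a function. Mixtures of the laws (3.2) are neutral. Hence infinitely many zeros in $\{\operatorname{Re}z\ge0\}$ give an infinite-dimensional family of neutral laws.

Our main result locates $Z$ in terms of the error law.

**Theorem 3.3.**

(a) *If the errors are exponential, every balanced pair is rigid, for every $q$.*

*In (b)–(d), assume (H3), fix $\lambda\in(0,\lambda_*)$ and take $c=c(\lambda,q)$.*

(b) *If $\ell'''\ge0$ on $\mathbb R$, then for every $q$ the set $Z$ has infinitely many points with $\operatorname{Re}z\ge0$.*

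(c) *There is $q_0=q_0(f,\lambda)>0$ such that, for $q<q_0$:*

- *if $\ell'''(m)<0$, then $Z\subset\{\operatorname{Re}z<0\}$ and the pair is rigid;*
- *if $\ell'''(m)>0$, then $Z$ is an infinite subset of $\{\operatorname{Re}z>0\}$;*
- *if $\ell'''(m)=0$ and $\ell$ is real analytic, the pair is not rigid.*

(d) *If $|v|\,\ell'(v)=O(|\ell(v)|)$ as $v\to-\infty$, then for every sufficiently large $q$ the pair is not rigid.*

The same zeros govern a bias that is only asymptotically constant. The next result is of Mercerian type (compare [4, Chapter 5]).

**Theorem 3.4.** *Assume (H3), and let $0<\lambda<\lambda_*$ and $c=c(\lambda,q)$. If*

$$\lim_{y\to\infty}G(y+u)/G(y)=e^{-\lambda u}\quad\text{for every }u,\tag{3.3}$$

*then $\Theta(r)-r\to c$ as $r\to\infty$. The converse holds for every $G$ if and only if $Z$ does not meet the imaginary axis.*

**Corollary 3.5.** *Assume (H3) with $\ell$ real analytic. The errors are normal if and only if, for every $\lambda\in(0,\lambda_*)$ and every $q>0$, there is a neutral law of rate $\lambda$ for which $e^{\lambda y}G(y)$ has no limit.*

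## 4. Examples

### 4.1. Normal errors

Let $\varepsilon\sim N(0,1)$. Then $g$ is symmetric about $-\lambda$, so $c=-\lambda$ for every $q$. The equation

$$\int_0^q ue^{-u^2/2}\sin(\omega u)\,du=0$$

has infinitely many positive roots, as the proof of Theorem 3.3(b) shows. For any of them, take $z=i\omega$ and $\eta=\lambda/\sqrt{\lambda^2+\omega^2}$ in (3.2). The hazard is

$$\lambda+\frac{\eta\,\omega\sin\omega y}{1+\eta\cos\omega y},$$

which oscillates periodically between $0$ and $2\lambda$. Nevertheless, under (H1) and (H2), $\hat\theta_x\to r(x)-\lambda$ for all large $r(x)$, exactly as under a constant hazard.

Trimming is essential here. Without it, the complete-case mean is $r+(\log (f*G))'(r)$. By analyticity, a constant bias on an interval would make $f*G$ an exponential function on all of $\mathbb R$. This is impossible, since $f*G$ decreases from $1$ to $0$.

### 4.2. Logistic and extreme value errors

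For standard logistic errors, $\lambda_*=1$ and $\ell'''(m)=-\lambda(1-\lambda^2)/2$. For log-Weibull errors, $\ell(v)=v-e^v$, so $\lambda_*=1$ and $\ell'''(m)=-(1-\lambda)$. Both laws satisfy the tail condition in (d). For each $\lambda\in(0,1)$, the pair is therefore rigid when $q$ is small and not rigid when $q$ is large.

The mirror image $\ell(v)=-v-e^{-v}$ has $\ell'''>0$ everywhere, so it is never rigid.

### 4.3. Exponential errors

The simulations of [1] use exponential errors. Let their rate be $\mu$, let $C$ be exponential with rate $\lambda$, and put $\nu=\mu+\lambda$. By (5.2) below, the only balanced $c$ is the positive root of

$$(1-\nu c)e^{\nu c}=(1+\nu q)e^{-\nu q}.\tag{4.1}$$

Hence $\Theta(r)=r+c$ for all $r\ge0$. By Theorem 3.3(a), only laws with an exactly exponential tail give a constant bias on a half-line.

## 5. Proofs

We use two classical theorems.

**Wiener's theorem** (see [4, Chapter 4]). If $k\in L^1(\mathbb R)$ has a nowhere vanishing Fourier transform, its translates span a dense subspace of $L^1(\mathbb R)$.

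**Nyman's theorem** ([11]; see also [6, §4.7]). Let $k\in L^1(0,\infty)$ have no zero of its Laplace transform in $\{\operatorname{Re}z\ge0\}$, and suppose that $0$ belongs to its support. Then the right translates of $k$ span a dense subspace of $L^1(0,\infty)$.

### 5.1. The structure of neutral laws

**Lemma 5.1.** *Suppose that $\mathbb P(|\varepsilon-c|<q)>0$ and that (2.2) holds for a real $\lambda$, and define $\kappa$ and $Z$ as above. Let $\Gamma$ be positive and nonincreasing, let $H(y)=e^{\lambda y}\Gamma(y)$, and let $I$ be a nondegenerate interval.*

(i) *$\Gamma$ satisfies the equation in (2.1) on $I$ if and only if $H$ satisfies the equation in (3.1) on $I$ for some $A>0$. In that case, for $t\in I$,*

$$H(t+u_+)\le e^{2|\lambda|q}A,\qquad H(t+u_-)\ge e^{-2|\lambda|q}A .$$

(ii) *If moreover $I=\mathbb R$ and $Z$ has no imaginary point, then $H\equiv A$.*

*Proof.* Since $\kappa'\in L^1$ and $H$ is locally bounded, the moving average of $H$ is of class $\mathcal C^1$, and

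$$\frac{d}{dt}\int\kappa(u)H(t+u)\,du=-\int\kappa'(u)H(t+u)\,du=e^{\lambda(t-c)}\int_{-q}^q u f(c+u)\Gamma(t+u)\,du .$$

This gives the equivalence. For $u_-\le u\le u_+$, the monotonicity of $\Gamma$ gives

$$e^{-2|\lambda|q}H(t+u_+)\le H(t+u)\le e^{2|\lambda|q}H(t+u_-).$$

Integrating against $\kappa$ yields the bounds.

In (ii), $H-A$ is bounded and annihilates every translate of $\kappa$. By Wiener's theorem it vanishes almost everywhere. It then vanishes everywhere, because $\Gamma$ is monotone. ∎

*Proof of Theorem 3.2.* (i) Suppose (2.1) holds. As $G>0$, the density $f(c+\cdot)$ has mass on both $(-q,0)$ and $(0,q)$. The function $\lambda\mapsto\int_{-q}^q uf(c+u)e^{-\lambda u}du$ then decreases strictly from $+\infty$ to $-\infty$, so (2.2) has a unique real solution. Lemma 5.1(i) gives (3.1) and the bounds. Since $G(y)\to0$ and $H$ is bounded below, $\lambda>0$. The converse is also in Lemma 5.1(i).

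(ii) Suppose $Z$ misses the closed right half-plane. The function $y\mapsto H(t_0+u_-+y)-A$ is bounded on $(0,\infty)$. By (3.1) it annihilates all right translates of $\kappa(u_-+\cdot)$. By Nyman's theorem it vanishes almost everywhere, and by right continuity it vanishes on $[0,\infty)$.

Conversely, let $z\in Z$ with $\operatorname{Re}z\ge0$. The function (3.2) equals $1$ at $0$ and is positive, since $\eta<1$. Its derivative is a negative multiple of $\lambda+\eta\operatorname{Re}[(\lambda+z)e^{-zy}]$, which is nonnegative. So it is a survival function. It satisfies (3.1) for $t\ge q$ because $\Phi(z)=0$. It is not eventually exponential because $z$ is not real.

(iii) An imaginary zero gives a nonconstant periodic $H$ in (3.2). Suppose there is none, and let $t_n\to\infty$. By (i) and Helly's theorem, a subsequence of the functions $e^{\lambda t_n}G(t_n+\cdot)$ converges pointwise to a positive nonincreasing $\Gamma$. The function $e^{\lambda y}\Gamma(y)$ satisfies (3.1) on $\mathbb R$ with the same $A$. Lemma 5.1(ii) gives $\Gamma(0)=A$. Hence $H(y)\to A$.

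(iv) Here $\log H$ is bounded and eventually concave or convex, so $H$ is eventually monotone. A monotone function with the constant moving average (3.1) is eventually constant. ∎

**Remark 5.2 (other ranges of the regression).** Equation (2.1) cannot hold on all of $\mathbb R$, since the lower bound on $H$ would make $G$ unbounded.

On a compact range there are always non-exponential solutions. Indeed, $\Phi$ has exponential type and tends to $0$ along the imaginary axis, so it has a zero $z$ by Hadamard's theorem. For small $\eta$, the function $e^{-\lambda y}(1+\eta\operatorname{Re}e^{-zy})$ is positive and decreasing on any given compact interval. The half-line is thus the natural setting for rigidity.

### 5.2. Location of the zeros

We will use the identity, valid for $k\in\mathcal C^1[-q,q]$,

$$z\int_{-q}^qk(u)e^{-zu}du=k(-q)e^{zq}-k(q)e^{-zq}+\int_{-q}^qk'(u)e^{-zu}du.\tag{5.1}$$

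*Proof of Theorem 3.3(a).* Here $g(v)=\mu e^{-\nu v}\mathbb 1_{v>0}$, and (2.2) forces $0<c<q$. Put $B=c+q$ and $s=\nu+z$. Up to a nonvanishing factor, $L(z)$ equals

$$\int_0^B(v-c)e^{-sv}dv=\frac{(1-cs)-(1+qs)e^{-sB}}{s^2}.\tag{5.2}$$

Its vanishing at $s=\nu$ is (4.1). That equation says that the positive numbers $1-\nu c$ and $1+\nu q$ have logarithmic mean $1$. Their harmonic mean is strictly smaller, which gives $c/(1-\nu c)>q/(1+\nu q)$, that is, $c>qe^{-\nu B}$. On the line $s=\nu+i\omega$ we therefore have

$$|1-cs|^2-|(1+qs)e^{-sB}|^2=\omega^2(c^2-q^2e^{-2\nu B})>0\qquad(\omega\ne0).$$

In particular, $Z$ has no imaginary point.

For $0<\sigma<1$, apply Rouché's theorem on large half-discs. The function $(1-cs)-\sigma(1+qs)e^{-sB}$ has exactly one zero in $\{\operatorname{Re}s>\nu\}$, as $1-cs$ does. This zero is real, by conjugation. Letting $\sigma\to1$, Hurwitz's theorem shows that (5.2) has no nonreal zero in that half-plane. Since $Z$ has no real point, Theorem 3.2(ii) applies. ∎

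*Proof of Theorem 3.3(b).* The function $D(u)=\log g(c+u)-\log g(c-u)$ is convex on $[0,q]$ and vanishes at $0$. By (2.2),

$$\int_0^q u\,g(c-u)\,(e^{D(u)}-1)\,du=0 .$$

If $D(q)\le0$, convexity gives $D\le0$, and hence $D\equiv0$. Then

$$\tfrac i2L(i\omega)=\int_0^q u\,g(c+u)\sin(\omega u)\,du=-\frac{q\,g(c+q)\cos\omega q}{\omega}+O(\omega^{-2}).$$

This real function changes sign infinitely often, so $Z$ has infinitely many imaginary points.

If $D(q)>0$, put $z_j=z+2\pi ij/q$. By (5.1), as $j\to\infty$,

$$z_jL(z_j)\longrightarrow-q\,[\,g(c-q)e^{zq}+g(c+q)e^{-zq}\,]$$

locally uniformly in $z$. The limit vanishes at $(D(q)+i\pi)/(2q)$. Hurwitz's theorem gives infinitely many zeros with positive real part. ∎

*Proof of Theorem 3.3(c).* If $\ell$ is analytic and all its odd derivatives of order at least $3$ vanish at $m$, then $g$ is symmetric about $m$. In that case $c=m$, and the preceding proof gives imaginary zeros.

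Otherwise, let $N\ge3$ be the first odd order with $\ell^{(N)}(m)\ne0$, and put $\tau=q^N\ell^{(N)}(m)/N!$. All limits below are as $q\to0$.

*Step 1: the asymmetry of the window.* On $[-1,1]$, split $g(c+qu)/g(c)$ into its even and odd parts $\gamma_e$ and $\gamma_o$. We claim that, in $\mathcal C^2[-1,1]$,

$$\gamma_e\to1,\qquad p_q:=\gamma_o/\tau\to p,\qquad p(u)=u^N-\frac{3u}{N+2}.\tag{5.3}$$

The first limit is clear. With $l=\log g$, the odd part of $l(c+qu)$ is

$$\chi(u)=\frac{l(m+qu)-l(m-qu)}2+\frac12\int_m^c[l'(v+qu)-l'(v-qu)]\,dv .$$

By Taylor's formula, $\chi=\tau\,(u^N+o(1))+\tilde\tau\,(u+o(1))$ in $\mathcal C^2$, where $\tilde\tau=q(c-m)\ell''(m)$. Moreover $\gamma_o=\gamma_e\tanh\chi=\chi\,(1+o(1))$ in $\mathcal C^2$. Equation (2.2) reads $\int_0^1u\gamma_o\,du=0$. It forces $\tilde\tau/\tau\to-3/(N+2)$, which proves (5.3).

*Step 2: localization of all zeros.* For real $|s|\le|\tau|$, let

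$$F_s(z)=\int_{-1}^1u\,(\gamma_e+sp_q)(u)\,e^{-zu}du .$$

Then $F_s(0)=0$ and $L(z)=q^2g(c)F_\tau(qz)$. We compare $F_s$ with

$$F(z)=\int_{-1}^1ue^{-zu}du=-\frac2z\Big(\cosh z-\frac{\sinh z}z\Big).$$

The nonzero zeros of the Bessel function $J_{3/2}$ are real and simple [12, Chapter XV]. Hence the zeros of $F$ are simple and equal $0$ and $\pm i\omega_j$, where $\omega_1<\omega_2<\cdots$ are the positive roots of $\tan\omega=\omega$. They satisfy $\omega_j-(j+\frac12)\pi\to0$ as $j\to\infty$.

Outside the discs of radius $\frac12$ around these zeros, $|zF(z)|\ge C_1e^{|\operatorname{Re}z|}$. For large $|z|$ this follows from the corresponding bound for $\cosh z$, and for bounded $z$ from compactness. By (5.1) and (5.3),

$$|zF_s(z)-zF(z)|\le o(1)\,e^{|\operatorname{Re}z|},$$

uniformly in $z$ and $s$. By Rouché's theorem, for small $q$ the function $F_s$ has exactly one zero in each disc and no others. The zero in the central disc is $0$.

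Let $\zeta_j(s)$ be the zero near $i\omega_j$. It is simple, hence differentiable in $s$. The remaining zeros are the conjugates of the $\zeta_j(s)$.

*Step 3: the side on which each zero lies.* For real $\omega$, we have $F_s(i\omega)=2sQ(\omega)-2iP(\omega)$, where

$$P(\omega)=\int_0^1u\gamma_e(u)\sin(\omega u)\,du,\qquad Q(\omega)=\int_0^1up_q(u)\cos(\omega u)\,du .$$

The zero set of $F_0$ is symmetric about the imaginary axis. Thus $\zeta_j(0)=i\xi_j$ with $\xi_j$ real, and $\xi_j$ is the only zero of $P$ within $\frac12$ of $\omega_j$. Implicit differentiation gives

$$\zeta_j'(0)=Q(\xi_j)/P'(\xi_j)=:R_j\in\mathbb R .$$

Suppose $R_j\ne0$. Then $\zeta_j(s)$ is never imaginary for $s\ne0$, because that would require a common zero of $P$ and $Q$ near $\omega_j$. By continuity,

$$\operatorname{sign}\operatorname{Re}\zeta_j(\tau)=\operatorname{sign}(\tau R_j).\tag{5.4}$$

*Step 4: the sign of $R_j$.* Two integrations by parts give, uniformly in small $q$,

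$$\omega Q(\omega)=p_q(1)\sin\omega+O(1/\omega),\qquad \omega P'(\omega)=\gamma_e(1)\sin\omega+O(1/\omega).$$

Now $p(1)>0$, and $|\sin\xi_j|\ge\frac12$ for large $j$. So $R_j>0$ for all $j\ge j_0$, with $j_0$ independent of small $q$.

For fixed $j$, Hurwitz's theorem gives $\xi_j\to\omega_j$. Put $I_k=\int_0^1u^k\cos(\omega_ju)\,du/\cos\omega_j$. Since $\sin\omega_j=\omega_j\cos\omega_j$, we have $I_0=1$ and $I_k=1+\omega_j^{-2}[k-k(k-1)I_{k-2}]$. Therefore

$$I_2=1,\qquad I_4=1-\frac8{\omega_j^2},\qquad I_6=1-\frac{24}{\omega_j^2}+\frac{240}{\omega_j^4},\qquad R_j\to I_{N+1}-\frac3{N+2}.$$

We also need

$$20<\omega_1^2<23.\tag{5.5}$$

The upper bound holds because $\pi<\omega_1<3\pi/2$. For the lower bound, $3\pi/2-\sqrt{20}>0.24$ gives $\tan\sqrt{20}<1/0.24<\sqrt{20}$, and $\tan\omega-\omega$ increases on $(\pi,3\pi/2)$.

If $N=3$, then

$$R_j\to\frac25\Big(1-\frac{20}{\omega_j^2}\Big)>0 .$$

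For small $q$, all the $R_j$ are thus positive. By (5.4), the real part of every point of $Z$ has the sign of $\ell'''(m)$.

If $N\ge5$, take $j=1$ and consider, for real $k>0$,

$$I_k-\frac3{k+1}=\int_0^1u^k\Big(\frac{\cos\omega_1u}{\cos\omega_1}-3\Big)du .$$

The bracket changes sign at most twice. By Descartes' rule of signs for Laplace integrals, this function of $k$ has at most two zeros. It vanishes at $k=2$ and is positive at $k=4$. At $k=6$ it equals $4(\omega_1^4-42\omega_1^2+420)/(7\omega_1^4)$, which is negative by (5.5). It is therefore negative for all $k\ge6$.

So $R_1<0<R_{j_0}$ for small $q$, and by (5.4) the set $Z$ meets both open half-planes. ∎

*Proof of Theorem 3.3(d).* The function $g$ is log-concave and integrable. The shift $c$ is the mean of $g$ over a window of length $2q$ containing $m$, so it stays bounded as $q\to\infty$. Put $g_0=g(c-q)$ and $s=(\log g)'(c-q)$. For large $q$ we have $s\ge C_1$.

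Suppose that $\Phi$ has no zero in $\{\operatorname{Re}z>0\}$ along a sequence $q\to\infty$. Then

$$U_q(z)=(qs)^{-1}\log|\Phi(sz)|$$

is harmonic in that half-plane. Since $\Phi(0)=\int_{-q}^qu^2g(c+u)\,du\le C_2$, we have $U_q(z)\le\operatorname{Re}z+o(1)$. For real $z>0$, we have $\Phi(sz)\ge\kappa(-1)\ge C_1$, so $U_q(z)\ge-o(1)$. By Harnack's theorem, a subsequence converges locally uniformly to a harmonic function $U$ that is nonnegative on $(0,\infty)$.

Log-concavity gives $\kappa(-q+v)\le qg_0e^{sv}/s$ for $v\ge0$. For large $q$, the function $g$ increases on $[c-q,c-q+1/s]$, so $\kappa(-q+v)\ge qg_0v/2$ for $0\le v\le1/s$. Hence, for real $z>1$,

$$\frac{e^{-z}}4\le\frac{s^2}{qg_0}\,e^{-qsz}\,\Phi(sz)\le\frac1{z-1}.$$

It follows that $U(z)=z-\varrho$ for $z>1$, where

$$\varrho=\lim\frac{\log(s^2/(qg_0))}{qs}\ge\liminf\frac{|\log g_0|}{qs}.$$

Because $\lambda<\lambda_*$, we have $|\log g_0|\ge C_1|\ell(c-q)|$. Also $s\le\ell'(c-q)$. The tail condition therefore gives $\varrho>0$.

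Since $U$ is real analytic, $U(z)=z-\varrho$ on all of $(0,\infty)$. This contradicts $U\ge0$ there. ∎

### 5.3. The estimator and the asymptotic shift

*Proof of Proposition 3.1.* (i) Let $M_n(a,b)$ be the empirical criterion divided by $n\mathbb EK_1$. Its summands can be written as

$$\int_0^{\sup K}\!\!\int_0^q2s\,\mathbb 1\{\delta_i=1,\ K_i>k,\ |T_i-a-b\beta_i|\le s\}\,ds\,dk .$$

These sets are intersections of four half-spaces in $(\delta_i,K_i,T_i,\beta_i)$, so they form a Vapnik–Chervonenkis class. Apply the Vapnik–Chervonenkis inequality conditionally on which $X_i$ lie in the ball of radius $h$, and Chernoff's bound to their number. For each $\eta>0$ this gives, with constants depending on $\eta$,

$$\mathbb P\big(\sup_{a,b}|M_n-\mathbb EM_n|>\eta\big)\le C_2e^{-C_1n\phi_x(h)}.$$

The bound is summable by (H1).

Write $r=r(x)$. By continuity of translations in $L^1$, we have $\mathbb EM_n(a,b)=\mathbb E_KM(a+b\beta_1,r)+o(1)$ uniformly in $(a,b)$. The function $M(\cdot,r)$ is continuous, vanishes at infinity and has a unique maximizer. Hence, for each $\eta>0$, the quantity $\mathbb P_K(|a+b\beta_1-\Theta(r)|>\eta)$, evaluated at $(\hat a,\hat b)$, tends to $0$ almost completely.

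By (H2), $\beta_1/h$ puts mass bounded below on each of two bounded sets that are a fixed distance apart. When the above quantity is smaller than these masses, the fitted line is within $\eta$ of $\Theta(r)$ at a point of each set. This implies $|\hat a-\Theta(r)|\le C_2\eta$.

(ii) A maximizer solves $S=0$, which gives one direction. Conversely, assume (2.1). Let $t\ge t_0$ and $r'=t-c$, and put $\Lambda(y)=f(y-r)/f(y-r')$. Since $S(t,r')=0$,

$$S(t,r)=\int\psi(y-t)\,[\Lambda(y)-\Lambda(t)]\,f(y-r')G(y)\,dy .$$

By (H3), $\Lambda$ is strictly increasing if $r>r'$ and strictly decreasing if $r<r'$. So $S(t,r)$ has the sign of $r+c-t$. For large $r$, the unique maximizer on $[t_0,\infty)$ is therefore $r+c$, and $M(r+c,r)\ge C_1e^{-\lambda r}$ by Theorem 3.2(i).

For $t<t_0$, the integrability of $g$ gives

$$M(t,r)\le q^2\,\mathbb P(\varepsilon\le t_0+q-r)=o(e^{-\lambda r}).$$

Thus $r+c$ is the unique global maximizer for large $r$. ∎

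*Proof of Theorem 3.4.* Assume (3.3) and choose $\lambda'\in(\lambda,\lambda_*)$. Iterating (3.3) with $u=-1$, and using $G\le1$, gives

$$G(r+v)/G(r)\le C_2\max(1,e^{-\lambda'v})$$

for all $v$ and all large $r$. By dominated convergence, $M(r+s,r)/G(r)\to\int w(v-s)g(v)\,dv$ uniformly in $s$. The limit vanishes at infinity and its only critical point is $c$. Hence $\Theta(r)-r\to c$.

If $Z$ has an imaginary point, the law (3.2) has $\Theta(r)=r+c$ for large $r$, by Proposition 3.1(ii). It does not satisfy (3.3).

Finally, suppose that $Z$ has no imaginary point and that $c_r=\Theta(r)-r\to c$. When $|c_r-c|<q/8$, comparing the negative and positive parts of the integral $S(r+c_r,r)=0$ gives

$$\frac{3q}8\,G(r+c-q/2)\int_{c-3q/4}^{c-q/2}f(v)\,dv\le q\,G(r+c-q/8).$$

Thus $G(y+3q/8)\ge C_1G(y)$ for large $y$. By Helly's theorem, every sequence $r_n\to\infty$ has a subsequence along which $G(r_n+\cdot)/G(r_n)$ converges pointwise to a finite, positive, nonincreasing $\Gamma$ with $\Gamma(0)=1$.

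For fixed $t$, take $r=r_n+t-c$ in the identity $S(\Theta(r),r)/G(r_n)=0$ and pass to the limit. This shows that $\Gamma$ satisfies the equation in (2.1) for every real $t$. By Lemma 5.1(ii), $\Gamma(u)=e^{-\lambda u}$, which proves (3.3). ∎

*Proof of Corollary 3.5.* For normal errors, $g$ is symmetric about $c$. The proof of Theorem 3.3(b) gives imaginary zeros for all $\lambda$ and $q$, and Theorem 3.2(iii) applies.

If the errors are not normal, the analytic function $\ell'''$ does not vanish on any interval. So $\ell'''(m)\ne0$ for some $\lambda\in(0,\lambda_*)$. For this $\lambda$ and small $q$, Theorem 3.3(c) excludes imaginary zeros. By Theorem 3.2(iii), $e^{\lambda y}G(y)$ then converges for every neutral law of rate $\lambda$. ∎

## 6. Conclusion

Over a half-line of regression values, the complete-case trimmed regression can have a constant bias only if the censoring tail stays within constant factors of an exponential. Whether the tail must be exactly exponential depends on the errors and on the trimming threshold. For analytic errors satisfying (H3), a fixed rate and a small threshold, the sign of $\ell'''$ at the tilted mode decides.

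The thresholds in Theorem 3.3(c) and (d) are not explicit. In particular, we have not determined whether logistic and log-Weibull errors lose rigidity at a single value of $q$.

## References

[1] The source paper, on local linear estimation of the trimmed regression with a censored response and a functional covariate. Its title and authors were missing from the copy available to us.

[2] L. P. Barnes, A. Dytso, J. Liu, H. V. Poor, $L^1$ estimation: on the optimality of linear estimators, *IEEE Trans. Inform. Theory* 70 (2024).

[3] J. Barrientos-Marin, F. Ferraty, P. Vieu, Locally modelled regression and functional data, *J. Nonparametr. Stat.* 22 (2010).

[4] N. H. Bingham, C. M. Goldie, J. L. Teugels, *Regular Variation*, Cambridge University Press, 1987.

[5] Y. Q. Chen, Semiparametric regression in size-biased sampling, *Biometrics* 66 (2010).

[6] H. G. Dales, *Banach Algebras and Automatic Continuity*, Oxford University Press, 2000.

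[7] A. S. Goldberger, Linear regression after selection, *J. Econometrics* 15 (1981).

[8] M. N. Kolountzakis, J. C. Lagarias, Structure of tilings of the line by a function, *Duke Math. J.* 82 (1996).

[9] K.-S. Lau, C. R. Rao, Integrated Cauchy functional equation and characterizations of the exponential law, *Sankhyā Ser. A* 44 (1982).

[10] M. Mandel, Y. Ritov, The accelerated failure time model under biased sampling, *Biometrics* 66 (2010).

[11] B. Nyman, *On the One-Dimensional Translation Group and Semi-Group in Certain Function Spaces*, thesis, Uppsala, 1950.

[12] G. N. Watson, *A Treatise on the Theory of Bessel Functions*, 2nd ed., Cambridge University Press, 1944.
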